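# Inference on Nonlinear Functionals of Weakly Identified Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett et al. (2022) obtained root-$n$ inference on linear functionals of solutions to linear conditional moment restrictions, allowing the solution to be non-unique and severely ill-posed. They asked what is possible when the functional or the restriction is nonlinear. Existing Wald theory for that case assumes a negligible second-order remainder, which typically means estimating the function faster than $n^{-1/4}$. We show that this requirement can be removed.

Suppose that the target is identified, that a debiasing nuisance exists at the truth, and that both nuisances lie in Donsker-type classes. A single estimator then gives valid root-$n$ Wald intervals for all quadratic, convex and concave functionals of solutions to linear restrictions. The function need not be identified, and ill-posedness is unrestricted. The same holds for several classes of nonlinear restrictions, including analytic GMM models with singular Jacobian. For general smooth functionals of an identified feature of the solution to a linear restriction, it holds for every operator and almost every curvature.

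We also characterize the minimax rate over all operators for an arbitrary differentiable functional with bounded gradient. In the worst case, a pilot accuracy of $n^{-1/6}$ is necessary and sufficient for root-$n$ estimation. Pilots that converge faster than this also give normal inference in nonparametric quantile IV.

## 1 Introduction

Welfare measures, inequality indices and distributional policy effects are nonlinear functionals of structural functions. When regressors are endogenous, or confounders are seen only through proxies, these functions solve conditional moment restrictions that may determine them very poorly. Following Bennett et al. (2022), we call a function *weakly identified* if its restriction may have many solutions or be arbitrarily ill-posed.

Those authors showed that a linear functional of such a function can still admit root-$n$ normal inference when the restriction is linear. Their proof uses an exact formula for the bias, in which nuisance errors appear only through conditional expectations. They left open the extension to nonlinear functionals, such as consumer surplus, and to nonlinear restrictions, such as quantile IV.

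The obstacle is curvature. An error of size $\delta$ in the function generally leaves a bias of order $\delta^2$ in a nonlinear debiased moment, even if the debiasing nuisance is known. Under severe ill-posedness $\delta$ may decay only logarithmically. Without identification it need not decay at all.

**Setup and Main Results.** We observe independent copies $W_1,\dots,W_n$ of a vector $W$ with subvectors $S$ and $T$. The target and the restriction are
$$
\theta^\star=F(h^\star),\qquad F(h)=\mathbb E[m(W;h)],\qquad \mathbb E[\rho(W;h^\star)\mid T]=0 . \tag{1}
$$
Neither $m$ nor $\rho$ has to be linear in $h$. We call the restriction *linear* if $\rho(W;h)=Y-Dh(S)$ for components $Y,D$ of $W$.

Let $\mathcal H\subset\mathbb B_h$ and $\mathcal Q\subset\mathbb B_q$ be known compact convex subsets of separable Hilbert spaces. The elements of $\mathbb B_q$ are functions of $T$. For $z=(h,q)\in\mathcal Z=\mathcal H\times\mathcal Q$, define
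$$
\psi(W;z)=m(W;h)+q(T)\rho(W;h),\qquad L(z)=\mathbb E[\psi(W;z)],\qquad R(z)=\|\nabla L(z)\| .
$$
The equation $\nabla_qL=0$ is the moment restriction, tested against $\mathbb B_q$. The equation $\nabla_hL=0$ defines the debiasing nuisance. So $R$ is a weak metric that measures the violation of both equations. Let $\mathcal Z_0=\{z\in\mathcal Z:R(z)=0\}$ be the set of critical points. On this set $L(h,q)=F(h)$.

**Assumption 1.** (i) There is $q^\star\in\mathcal Q$ with $z^\star=(h^\star,q^\star)\in\mathcal Z_0$. (ii) $F(h)=\theta^\star$ for every $(h,q)\in\mathcal Z_0$.

Apart from membership in $\mathcal Q$, part (i) is the usual finite-variance condition for the linearized problem. For linear functionals, Severini and Tripathi (2012) show that it is necessary for regular root-$n$ estimation. We impose it only at the truth. Part (ii) holds whenever $\theta^\star$ is identified over $\mathcal H$ and $\mathbb B_q$ is dense in $L_2(T)$.

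Assumption 1 says that $\theta^\star$ is a *critical value* of $L$. However weak the identification, the data can locate a point with $R=O_p(n^{-1/2})$. The question is whether a nearly critical point has nearly the critical value.

**Definition 1.** A point $z_0\in\mathcal Z_0$ is *flat* if, for every $\eta>0$, we have $|L(z)-L(z_0)|\le\eta R(z)$ for all $z\in\mathcal Z$ near $z_0$.

Flatness is the nonlinear counterpart of the mixed bias property. The trapezoid rule shows why it is plausible. If $L$ is $C^3$ and $u=z-z_0$, then for some $\bar z$ between $z_0$ and $z$,
$$
L(z)-L(z_0)=\tfrac12L'(z)[u]-\tfrac1{12}L'''(\bar z)[u,u,u]. \tag{2}
$$
The first term is at most $\frac12R(z)\|u\|$ in absolute value, and it contains the *entire* second-order error. To exploit this, $h$ and $q$ must be fitted jointly, since the equation for $q$ carries information about $h$.

Our results are as follows.

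1. **No rate is needed at flat points.** If all critical points are flat, one estimator gives root-$n$ Wald intervals, even if the estimated nuisances do not converge (Theorem 3). Flatness is automatic in four broad classes of models (Theorem 1).
2. **Flatness holds for almost every curvature.** Under a linear restriction, general smooth functionals are flat outside a null set of curvatures, whatever the operator (Theorem 2). The exceptional set cannot be removed (Proposition 1).
3. **In the worst case, $n^{-1/6}$ replaces $n^{-1/4}$.** Pilots that converge faster than $n^{-1/6}$ give normal inference, even with nonsmooth moments (Theorem 4).
4. **The minimax rate has a geometric formula.** Over all operators, it depends only on the restrictions of $F$ to line segments (Theorem 5). The formula shows that $n^{-1/6}$ is sharp (Corollary 2).

**Roadmap.** Sections 2 and 3 give examples and related work. Section 4 establishes flatness. Section 5 treats estimation and inference, and Section 6 treats minimax rates. Section 7 concludes. All proofs are in the appendices.

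**Notation.** Primes denote derivatives. The norm $\|\cdot\|$ is that of $\mathbb B_h$, $\mathbb B_q$ or their product, and $\|\cdot\|_k$ is the Lebesgue $L_k$ norm. We write $\mathbb E_n$ for the sample mean, $L_n(z)=\mathbb E_n[\psi(W;z)]$ and $\sigma^2(z)=\operatorname{Var}\psi(W;z)$. Increments of $z$ are written $u=(v,p)$. Constants $c,C$ may change from line to line.

## 2 Examples

**Example 1 (Nonlinear functionals of NPIV regression).** Take $\rho=Y-h(S)$.

- The change in the second moment of $h$ between two regressor distributions is an indefinite quadratic functional.
- The logit surplus $\mathbb E[\log(1+e^{h(S)})]$ is convex.
- The smoothed share $\mathbb E[\Phi(h(S))]$, with $\Phi$ the logistic distribution function, is neither convex nor quadratic.
- Exact consumer surplus solves a differential equation driven by the demand function $h$.

**Example 2 (Multiplicative effects with proxies).** Suppose that $\mathbb E[Y(a)\mid U,X]=e^{\beta a}\varphi(U,X)$, where $U$ is an unobserved confounder. Let $V,Z$ be proxies satisfying the usual negative control assumptions. If $\mathbb E[g(V,X)\mid U,X]=\varphi(U,X)$, then
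$$
\mathbb E[Ye^{-\beta A}-g(V,X)\mid Z,A,X]=0 .
$$
Here $h=(\beta,g)$ and $F(h)=\beta$. The bridge function $g$ need not be unique.

**Example 3 (Singular GMM).** Let $h$ be finite dimensional, $\rho$ vector valued and $q$ a constant vector. Assumption 1(i) requires $\nabla F(h^\star)$ to lie in the row space of the Jacobian of the moments. That Jacobian may be singular, and the moment equations may have a continuum of solutions.

**Example 4 (Quantile IV).** Take $\rho=\tau-1\{Y\le h(S)\}$, and let $F$ be a weighted average derivative.

## 3 Related Literature

The closest work is Bennett et al. (2022). Inference on linear functionals without identification of the function is also studied by Santos (2011), Chen (2021) and Bennett et al. (2023). Kallus, Mao and Uehara (2021) bound the error of linear functionals using only membership of the two nuisances in known classes. Graham and Rotnitzky (2026) delimit what can be achieved locally uniformly. All of these papers concern linear problems.

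Wald inference in nonlinear ill-posed problems is developed by Ai and Chen (2003), Chen and Pouzo (2015), Chen and Christensen (2018), Chen, Pouzo and Powell (2019) and Bakhitov (2026). These papers work with an identified function and impose conditions that make a linearization remainder negligible. Breunig and Chen (2021) find minimax rates for a quadratic functional under specified degrees of ill-posedness. Santos (2012) and Chernozhukov, Newey and Santos (2023) allow partial identification, through tests with nonstandard limits. In finite dimensions, Sargan (1983) and Dovonon and Hall (2018) describe the non-normal behavior of standard estimators when the Jacobian is singular.

Third-order remainders also arise from higher-order influence functions (Robins et al., 2008) and higher-order orthogonal moments (Mackey, Syrgkanis and Zadik, 2018). We use only the ordinary first-order moment and invert no operator.

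Several of our tools come from elsewhere.

- Identity (2), applied to a Lagrangian, underlies the error estimates of Becker and Rannacher (2001) for finite elements.
- The convex case is related to the asymptotics of optimal values of stochastic programs (Shapiro, 1991).
- The analytic case uses the gradient inequality of Łojasiewicz (1963).
- The sequential weighting is that of Luedtke and van der Laan (2016).
- Our use of "almost every" follows Hunt, Sauer and Yorke (1992), and Proposition 1 is inspired by the counterexample of Kupka (1965) to Sard's theorem.
- Section 6 follows Donoho and Liu (1991) in using a modulus, and Balakrishnan, Kennedy and Wasserman (2023) in localizing around a pilot.

## 4 Strong Identification of Nonlinear Functionals

Put $\Delta_n=\sup_{z\in\mathcal Z}\|\nabla L_n(z)-\nabla L(z)\|$.

**Assumption 2.** (i) On an open neighborhood of $\mathcal Z$, the map $z\mapsto\psi(W;z)$ is $C^1$, and $|\psi|$ and $\|\nabla\psi\|$ are bounded by a constant. (ii) $\mathbb E\Delta_n\le Cn^{-1/2}$. (iii) $\sigma(z)>0$ on $\mathcal Z_0$.

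By dominated convergence, $L$ is then $C^1$ and $R$ is continuous.

Our leading case is the *Sobolev setting*. Here $S\in[0,1]^d$ and $T\in[0,1]^{d'}$. The classes $\mathcal H,\mathcal Q$ are closed centered balls in $L_2$-Sobolev spaces of orders $s>d/2$ and $s'>d'/2$. The spaces $\mathbb B_h,\mathbb B_q$ are Sobolev spaces of lower orders $r\in(d/2,s)$ and $r'\in(d'/2,s')$. Thus the test directions are slightly rougher than the nuisances.

Call a map *pointwise* if it has the form $\phi(W,h(S))$, where $\phi$ and its first three derivatives in the last argument are continuous in that argument and uniformly bounded when it is bounded.

**Lemma 1.** In the Sobolev setting, Assumptions 2(i) and 2(ii) hold if $\rho$ is pointwise and $m$ is either pointwise or a known, nonrandom $C^1$ functional of $h$.

The proof is unchanged if $h$ has Euclidean components, or if $S$ and $T$ have additional coordinates with finitely many values.

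### 4.1 Models That Are Always Flat

**Theorem 1.** Let Assumption 2(i) hold. A point $z_0=(h_0,q_0)\in\mathcal Z_0$ is flat in each of the following cases.

(a) The restriction is linear and $F$ is quadratic, of any signature.

(b) There is a convex neighborhood of $h_0$ in $\mathcal H$ on which $L(\cdot,q)$ is convex for all $q\in\mathcal Q$ near $q_0$. The same holds with "concave" in place of "convex".

(c) $h=(\beta,g)$ with $\beta$ scalar, $F(h)=\beta$, $\rho$ is affine in $g$, and $L$ is $C^3$ near $z_0$.

(d) $\mathbb B_h$ and $\mathbb B_q$ are finite dimensional, and $L$ is real analytic near $z_0$.

Moreover, if the restriction is linear and $F$ is quadratic, convex or concave on $\mathcal H$, then
$$
|L(z)-L(z_0)|\le R(z)\,\|z-z_0\|\qquad\text{for all }z\in\mathcal Z,\ z_0\in\mathcal Z_0 . \tag{3}
$$

None of these cases restricts the rank of the linearized operator or the decay of its singular values.

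The theorem also bears on identification. Under (3), Assumption 1(ii) follows from Assumption 1(i). More generally, if all critical points are flat, then $L$ is locally constant on the compact set $\mathcal Z_0$. Assumption 1(i) alone then determines $\theta^\star$ up to finitely many values.

### 4.2 Almost Every Curvature Is Flat

Consider a linear restriction in the Sobolev setting. Let $Pv=\mathbb E[Dv(S)\mid T]$, and put
$$
\|Pv\|_*=\sup_{\|p\|\le1}\big|\mathbb E[p(T)Dv(S)]\big|,\qquad\mathcal V=\mathcal H-\mathcal H .
$$
Fix a bounded linear map $\Lambda$ from $L_2([0,1]^d)$ into a Hilbert space. Write $\langle v,v'\rangle_\Lambda=\langle\Lambda v,\Lambda v'\rangle$, and let $|v|$ be the associated seminorm. One should think of $\Lambda h$ as the feature of $h$ on which $F$ depends. If $h^\star$ is identified, however ill-posed the problem, we can take $\Lambda$ to be the identity.

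**Assumption 3.** There are a symmetric bilinear form $M$, a constant $C_0$ and an exponent $\kappa>2+d/s$ such that
$$
\big|F'(h_0+v)[v']-F'(h_0)[v']-M(v,v')\big|\le C_0\max(|v|,|v'|)^\kappa
$$
whenever $(h_0,q_0)\in\mathcal Z_0$, $h_0+v\in\mathcal H$ and $v'\in\mathcal V$.

We call $M$ the *curvature*. When $h^\star$ is identified and $\Lambda$ is the identity, Assumption 3 is a smoothness condition, with $M=F''(h^\star)$. There are two main cases.

- Suppose that $m$ is pointwise and $S$ has a bounded density. The left side is at most $C\|v\|_3^2\|v'\|_3$. Sobolev embedding and interpolation give $\|v\|_3\le C\|v\|_2^{1-d/(6s)}$ on $\mathcal V$. So $\kappa=3-d/(2s)$, and the assumption holds when $s>3d/2$.
- Suppose that $F$ is $C^3$ on $\mathbb B_h$ near $\mathcal H$. Interpolation gives $\kappa=3(1-r/s)$, and the assumption holds when $s>3r+d$.

Flatness can fail only if the curvature degenerates on directions that the operator nearly annihilates. For $K\in\mathbb N$, let
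$$
\mathcal N(\delta,K)=\{v\in\mathcal V:\ |v|\le\delta,\ \|Pv\|_*\le K\delta^\kappa\}.
$$

**Definition 2.** The form $M$ is *resonant* if there is $K\in\mathbb N$ with the following property. For infinitely many $\delta\in\{2^{-j}:j\ge1\}$, some $v\in\mathcal N(\delta,K)$ satisfies
$$
|v|\ge\delta/2\qquad\text{and}\qquad|M(v,v')|\le K\delta^\kappa\ \text{ for all }v'\in\mathcal N(\delta,K). \tag{4}
$$

**Theorem 2.** Let Assumptions 2(i) and 3 hold.

(a) If $M$ is not resonant, then every point of $\mathcal Z_0$ is flat.

(b) For every operator $P$ and every symmetric form $M$, the set
$$
\{t\in\mathbb R:\ M+t\langle\cdot,\cdot\rangle_\Lambda\text{ is resonant}\}
$$
has Hausdorff dimension at most $d/\{s(\kappa-2)\}<1$. In particular, it has Lebesgue measure zero.

The idea behind (b) is that a direction satisfying (4) behaves like an eigenvector. Directions belonging to different values of $t$ are nearly orthogonal, and a Sobolev ball has room for only a limited number of nearly orthogonal vectors of a given length. The operator does not enter this count.

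### 4.3 Revisiting the Examples

In Example 1, the first two functionals satisfy (3). The smoothed share falls under Theorem 2 when $P$ is injective, $S$ has a bounded density and $s>3d/2$. Exact consumer surplus falls under Theorem 2 when $P$ is injective and $r,s$ are large, provided the compensated income paths stay inside the domain. This is because the solution of an ordinary differential equation is a $C^3$ function of its $C^3$ vector field.

Example 2 is case (c) of Theorem 1. Example 3 is case (d) when the moments are analytic.

For pointwise $m$ and $\rho$, case (b) applies if
$$
\mathbb E[m''(W,h_0(S))+q_0(T)\rho''(W,h_0(S))\mid S]
$$
has one sign and is bounded away from zero. Example 4 has a nonsmooth moment and is treated in Section 5.3.

## 5 Minimax Estimation of Nuisances and Debiased Inference

### 5.1 Joint Estimation of the Nuisances

We estimate both nuisances in one adversarial problem:
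$$
\hat z_n\in\operatorname*{arg\,min}_{z\in\mathcal Z}\ \sup_{\|u\|\le1}\ \mathbb E_n\big[\psi'(W;z)[u]\big]=\operatorname*{arg\,min}_{z\in\mathcal Z}\|\nabla L_n(z)\|. \tag{5}
$$
Any measurable minimizer may be used. Once the classes are chosen, there is no penalty or other tuning sequence.

**Lemma 2.** Under Assumptions 1(i) and 2, we have $R(\hat z_n)\le2\Delta_n$ and $\mathbb E[R(\hat z_n)^2]\le C/n$. Moreover, $\operatorname{dist}(\hat z_n,\mathcal Z_0)\to0$ almost surely.

### 5.2 Debiased Inference Without Rates

The sequence $\hat z_n$ may wander along $\mathcal Z_0$. We therefore evaluate each observation at nuisances fitted on earlier observations. Let $\hat\sigma_k^2$ be the empirical variance of $\psi(W;\hat z_k)$ over the first $k$ observations, and put $\omega_i=\min(1/\hat\sigma_{i-1},\,i)$. Define
$$
\hat\theta_n=\frac{\sum_{i=2}^n\omega_i\,\psi(W_i;\hat z_{i-1})}{\sum_{i=2}^n\omega_i},\qquad\hat s_n=\frac{n}{\sum_{i=2}^n\omega_i}.
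$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that every point of $\mathcal Z_0$ is flat. Then
$$
\sqrt n\,(\hat\theta_n-\theta^\star)/\hat s_n\rightsquigarrow N(0,1),\qquad\limsup_n\hat s_n\le\max_{z\in\mathcal Z_0}\sigma(z)\quad\text{almost surely}.
$$
If in addition $\mathcal Z_0=\{z^\star\}$, then $\hat\theta_n=\mathbb E_n[\psi(W;z^\star)]+o_p(n^{-1/2})$.

Thus the Wald interval with standard error $\hat s_n/\sqrt n$ has asymptotically exact coverage and root-$n$ length. Together with Theorem 1, this covers the four classes of Section 4.1. Together with Theorem 2, it gives the following.

**Corollary 1.** Consider a linear restriction in the Sobolev setting, under Assumptions 1–3. Suppose that $\Lambda h=\Lambda h^\star$ for every solution $h\in\mathcal H$ of the restriction. Then the conclusion of Theorem 3 holds unless $M$ is resonant. In particular, for almost every $t\in\mathbb R$, it holds for the functional
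$$
F_t(h)=F(h)+\tfrac t2|h-h^\star|^2 .
$$

The family $F_t$ only serves to measure the exceptional set. It varies the curvature while holding fixed the operator, the target value and the influence function.

### 5.3 Arbitrary Curvature and Nonsmooth Moments

We now drop flatness and Assumption 2, and use pilot estimators instead. Let $\|\cdot\|_h$ and $\|\cdot\|_q$ be known norms, and let $\mathcal Z^+=\{2z-z':z,z'\in\mathcal Z\}$.

**Assumption 4.** (i) There is a quadratic form $A$ such that, whenever $z^\star+u\in\mathcal Z^+$ with $u=(v,p)$,
$$
|L(z^\star+u)-\theta^\star-A(u)|\le C\|v\|_h^2\,(\|v\|_h+\|p\|_q).
$$
(ii) The class $\{\psi(\cdot;z):z\in\mathcal Z^+\}$ is uniformly bounded and Donsker. It is mean-square continuous at $z^\star$ in these norms.

Given pilots $\tilde h,\tilde q$, let $\mathcal Z_n$ be the set of $z\in\mathcal Z$ with $\|h-\tilde h\|_h\le\delta_n$ and $\|q-\tilde q\|_q\le\delta_n'$. We select the point about which $L_n$ is most nearly symmetric. That is, let $\check z_n$ minimize
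$$
\Gamma_n(z)=\sup_{z'\in\mathcal Z_n}|L_n(2z-z')-L_n(z')|
$$
over $\mathcal Z_n$, to within $1/n$. This criterion uses no derivatives.

**Theorem 4.** Let Assumption 4 hold, and suppose that $z^\star\in\mathcal Z_n$ with probability tending to one. If $\delta_n,\delta_n'\to0$ and $\delta_n^2(\delta_n+\delta_n')=o(n^{-1/2})$, then
$$
L_n(\check z_n)=\mathbb E_n[\psi(W;z^\star)]+o_p(n^{-1/2}).
$$
The empirical variance of $\psi(W;\check z_n)$ converges in probability to $\sigma^2(z^\star)$.

In particular, rates $o(n^{-1/6})$ for the two pilots suffice.

Consider Example 4 in the Sobolev setting, with $m(W;h)=\alpha(S)h(S)$ for a known bounded $\alpha$, and let Assumption 1(i) hold. Suppose that $S$ and $T$ have bounded densities, and that the distribution function of $Y$ given $(S,T)$ has three bounded derivatives. Taylor's theorem and Hölder's inequality give Assumption 4(i) with $L_3$ norms. A sup-norm bracket of width $\varepsilon^2$ for $h$ gives an $L_2$ bracket of size $O(\varepsilon)$ for the indicator. So Assumption 4(ii) holds when $s>d$.

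## 6 Minimax Rates over All Operators

Consider a linear restriction in the Sobolev setting, with $|Y|,|D|\le1$. Let $F$ be a known $C^1$ functional with
$$
F'(h)[v]=\int g_hv,\qquad\sup_{h\in\mathcal H}\|g_h\|_\infty<\infty .
$$
Throughout this section, the radius of $\mathcal Q$ exceeds a constant determined by $F$, $\mathcal H$ and $s'$.

For $\mathcal G\subset\mathcal H$, let $\mathcal M(\mathcal G)$ consist of all pairs $(\mathbb P,h^\star)$ with $h^\star\in\mathcal G$ that satisfy (1) and Assumption 1(i). The operator is unknown and otherwise unrestricted. Define
$$
\Omega(\varepsilon)=\sup\Big\{|F(h_2)-F(h_1)|:\ h_1,h_2\in\mathcal G,\ \max_{k=1,2}\big|F'(h_k)[h_2-h_1]\big|\le\varepsilon\Big\}.
$$
This is the largest change in $F$ along a segment on which $F$ is nearly stationary at both ends.

**Theorem 5.** There are constants $c,C>0$, independent of $n$ and $\mathcal G$, such that the following hold.

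(a) Some estimator $\bar\theta$ satisfies, for all $\zeta\in(0,1)$,
$$
\sup_{\mathcal M(\mathcal G)}\mathbb P\Big(|\bar\theta-F(h^\star)|>\Omega\big(C\sqrt{\log(2/\zeta)/n}\,\big)\Big)\le\zeta .
$$

(b) Every estimator $\bar\theta$ satisfies
$$
\sup_{\mathcal M(\mathcal G)}\mathbb P\Big(|\bar\theta-F(h^\star)|\ge\tfrac13\Omega(c/\sqrt n)\Big)\ge\tfrac14 .
$$

**Corollary 2.** (a) If $F$ is quadratic, convex or concave on $\mathcal H$, then $\Omega(\varepsilon)\le\varepsilon$.

(b) Let $F(h)=\int\phi(h(x))\,dx$, where $\phi$ is $C^3$ and
$$
\phi'(0)\ne0,\qquad\phi''(0)=0,\qquad\phi'''(0)\ne0 .
$$
Let $\mathcal G=\{h\in\mathcal H:\|h\|_\infty\le\delta\}$. For all small $\delta$, we have $\Omega(\varepsilon)\le\varepsilon+C\delta^3$, and also $\Omega(\varepsilon)\ge c(\varepsilon+\delta^3)$ when $\varepsilon\le\delta$. Hence, for small $\delta\ge n^{-1/2}$, the minimax rate is
$$
n^{-1/2}+\delta^3 .
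$$
The rate is the same in the NPIV submodel $D\equiv1$.

Part (a) gives finite-sample confidence intervals of root-$n$ length that are valid for all operators at once.

In part (b), $\delta$ is the accuracy of the pilot $\tilde h=0$, and the logistic distribution function is an admissible $\phi$. Root-$n$ estimation is possible exactly when $\delta=O(n^{-1/6})$.

Finally, identification and the existence of a debiasing nuisance do not alone guarantee any rate, even locally.

**Proposition 1.** Let $b(x)=x_1-\frac12$ and $F(h)=\int(h+bh^2/2-h^3/3)$. For every positive sequence $a_n\to0$, there are pairs $(\mathbb P_j,h_j)\in\mathcal M(\mathcal H)$, $j\ge0$, that share one injective operator, and sample sizes $n_j\to\infty$, such that
$$
\operatorname{TV}\big(\mathbb P_j^{\,n_j},\mathbb P_0^{\,n_j}\big)\to0,\qquad|F(h_j)-F(h_0)|/a_{n_j}\to\infty .
$$
Here $h_0=0$, and under $\mathbb P_0$ some critical point is not flat.

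If $s>3d/2$, Corollary 1 gives root-$n$ Wald inference at this same law $\mathbb P_0$ once $b$ is replaced by $b+t$, for almost every $t$.

## 7 Conclusions and Future Directions

Nonlinearity does not force the analyst to estimate a weakly identified function at the rate $n^{-1/4}$. Fitting the two nuisance equations jointly controls the whole second-order error in a weak metric. The remaining error is absent or negligible for large classes of problems, and it is cubic in the worst case.

The results have four limitations.

- Theorem 3 is pointwise in the law. Locally uniform Wald inference can fail even for linear functionals when solutions are not unique (Graham and Rotnitzky, 2026). Our uniform guarantees are those of Theorem 5.
- The requirement $q^\star\in\mathcal Q$ is substantive. In a nonlinear problem it also restricts $h^\star$, and our estimators use this information.
- We work with fixed Donsker-type classes, and problem (5) is generally nonconvex.
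- Theorem 2 is proved only for linear restrictions. Whether an analogue holds for severely ill-posed quantile IV remains open.

## References

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.

Bakhitov, E. (2026). Penalized GMM framework for inference on functionals of nonparametric instrumental variable estimators. arXiv:2603.29889.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Becker, R. and Rannacher, R. (2001). An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica* 10.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv preprint.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

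Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.

Breunig, C. and Chen, X. (2021). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv preprint.

Chen, Q. (2021). Robust and optimal estimation for partially linear instrumental variables models with partial identification. *J. Econometrics* 221.

Chen, X. and Christensen, T. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9.

Chen, X. and Pouzo, D. (2015). Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. *Econometrica* 83.

Chen, X., Pouzo, D. and Powell, J. (2019). Penalized sieve GEL for weighted average derivatives of nonparametric quantile IV regressions. *J. Econometrics* 213.

Chernozhukov, V., Newey, W. and Santos, A. (2023). Constrained conditional moment restriction models. *Econometrica* 91.

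Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Dovonon, P. and Hall, A. (2018). The asymptotic properties of GMM and indirect inference under second-order identification. *J. Econometrics* 205.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Kupka, I. (1965). Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proc. Amer. Math. Soc.* 16.

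Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles.* CNRS.

Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML.*

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. *J. Econometrics* 161.

Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. *Econometrica* 80.

Sargan, J. (1983). Identification and lack of identification. *Econometrica* 51.

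Severini, T. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics* 170.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.

# Appendices

## A Proofs for Section 4

**Proof of Lemma 1.** The spaces $\mathbb B_h,\mathbb B_q$ embed continuously in the continuous functions, and $\mathcal H,\mathcal Q$ are compact in them. For pointwise $m$ and $\rho$,
$$
\psi'(W;z)[u]=\{m'(W,h(S))+q(T)\rho'(W,h(S))\}\,v(S)+p(T)\rho(W,h(S)).
$$
This gives Assumption 2(i).

For $z\in\mathcal Z$ and $\|u\|\le1$, the right side is bounded and Lipschitz in $(h,q,v,p)$ for the sup norm. A Sobolev ball of order $r>d/2$ has sup-norm entropy $O(\varepsilon^{-d/r})$ (Birman and Solomjak, 1967). So the class of these derivatives has bracketing entropy $O(\varepsilon^{-d/r}+\varepsilon^{-d'/r'})$ under every law.

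Both exponents are below 2. For a bounded class, the expected supremum of $\sqrt n\,|\mathbb E_n-\mathbb E|$ is at most a constant times the bracketing entropy integral (van der Vaart and Wellner, 1996, Theorem 2.14.2). This gives Assumption 2(ii), with a constant that does not depend on the law.

A nonrandom $C^1$ functional and its gradient are bounded near the compact set $\mathcal H$. Such a functional contributes nothing to $\Delta_n$. ∎

**Proof of Theorem 1.** Write $u=z-z_0=(v,p)$. Since $L$ is affine in $q$ and $z_0$ is critical,
$$
L(h_0,q)=L(z_0),\qquad L(h,q)-L(h,q_0)=L'(z)[(0,p)]. \tag{6}
$$

(a) Here $L$ is quadratic in $z$, so (2) holds with no remainder. This gives (3), and hence flatness.

(b) Convexity of $L(\cdot,q)$ and the first identity in (6) give
$$
L(z)-L(z_0)\le L'(z)[(v,0)].
$$
The convex function $L(\cdot,q_0)$ is stationary at $h_0$, so $L(h,q_0)\ge L(z_0)$. The second identity in (6) then gives
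$$
L(z)-L(z_0)\ge L'(z)[(0,p)].
$$
Therefore $|L(z)-L(z_0)|\le R(z)\|u\|$ near $z_0$. The concave case follows by changing signs. If the restriction is linear and $F$ is convex or concave on $\mathcal H$, the argument applies on all of $\mathcal Z$ and gives (3).

(c) For fixed $\beta$, the function $L$ is quadratic in $(g,q)$. So each nonzero term of $L'''[u,u,u]$ contains a factor $\beta-\beta_0$. By (2),
$$
|L(z)-L(z_0)|\le\tfrac12R(z)\|u\|+C|\beta-\beta_0|\,\|u\|^2 .
$$
Also $L(z)=\beta+L'(z)[(0,q)]$ and $L(z_0)=\beta_0$, so
$$
|\beta-\beta_0|\le|L(z)-L(z_0)|+CR(z).
$$
Substituting and rearranging gives $|L(z)-L(z_0)|\le CR(z)\|u\|$ for small $\|u\|$.

(d) The Łojasiewicz gradient inequality states that if $L$ is real analytic near a critical point $z_0\in\mathbb R^k$, then there are $\gamma\in(0,1)$ and $C$ with
$$
|L(z)-L(z_0)|^\gamma\le C\|\nabla L(z)\|
$$
near $z_0$. Flatness follows because $1/\gamma>1$ and $R(z)\to0$ as $z\to z_0$. ∎

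**Proof of Theorem 2(a).** Fix $z_0\in\mathcal Z_0$ and write $z=z_0+u$ with $u=(v,p)$. Criticality of $z_0$ gives
$$
\begin{aligned}
L'(z)[(0,p')]&=-\mathbb E[p'Dv],\\
L'(z)[(v',0)]&=F'(h_0+v)[v']-F'(h_0)[v']-\mathbb E[pDv'].
\end{aligned}\tag{7}
$$

*Step 1: a bound on the bias.* Let $f(\lambda)=L(z_0+\lambda u)$ for $\lambda\in[0,1]$. By (7) and Assumption 3,
$$
\big|f'(\lambda)-\lambda\{M(v,v)-2\mathbb E[pDv]\}\big|\le C_0|v|^\kappa .
$$
Integrating over $\lambda$ and comparing with $f'(1)/2$ gives
$$
|L(z)-L(z_0)|\le\tfrac12R(z)\|u\|+\tfrac32C_0|v|^\kappa. \tag{8}
$$

*Step 2: $|v|^\kappa=o(R(z))$ as $z\to z_0$.* Suppose not. Then there are points $z_k=z_0+(v_k,p_k)\to z_0$ in $\mathcal Z$ and a constant $C_1$ such that $|v_k|>0$ and $R(z_k)\le C_1|v_k|^\kappa$.

Choose dyadic $\delta_k$ with $\delta_k/2<|v_k|\le\delta_k$. Then $\delta_k\to0$. Choose an integer
$$
K\ge\max\{C_1,\ 2C_1\operatorname{diam}(\mathcal H)+2C_0\}.
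$$
The first line of (7) gives $\|Pv_k\|_*\le R(z_k)$, so $v_k\in\mathcal N(\delta_k,K)$. For $v'\in\mathcal N(\delta_k,K)$, the second line of (7) and Assumption 3 give
$$
|M(v_k,v')|\le R(z_k)\operatorname{diam}(\mathcal H)+\|p_k\|K\delta_k^\kappa+C_0\delta_k^\kappa .
$$
This is at most $K\delta_k^\kappa$ once $\|p_k\|\le1/2$. So $M$ is resonant, a contradiction.

Step 2 and (8) prove that $z_0$ is flat. ∎

**Proof of Theorem 2(b).** Fix $K$ and $\delta=2^{-j}$. Let $E_{K,j}$ be the set of $t$ for which (4) holds, for some $v\in\mathcal N(\delta,K)$, with $M+t\langle\cdot,\cdot\rangle_\Lambda$ in place of $M$. The set $\mathcal N(\delta,K)$ does not depend on $t$.

Put $\ell=8K\delta^{\kappa-2}$. Take points $t_1<\dots<t_N$ of $E_{K,j}$ with gaps at least $\ell$, and let $v_1,\dots,v_N$ be corresponding vectors. Apply (4) at $t_i$ with $v'=v_k$, and at $t_k$ with $v'=v_i$. Since $M$ is symmetric, subtraction gives
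$$
|t_i-t_k|\,|\langle v_i,v_k\rangle_\Lambda|\le2K\delta^\kappa .
$$
The unit vectors $y_i=\Lambda v_i/|v_i|$ therefore satisfy $|\langle y_i,y_k\rangle|\le1/|i-k|$ for $i\ne k$. For the operator $\Sigma=\sum_iy_i\otimes y_i$, it follows that
$$
\|\Sigma\|_{\rm HS}^2=\sum_{i,k}\langle y_i,y_k\rangle^2\le N(1+\pi^2/3)\le5N .
$$

The set $\mathcal V$ is a Sobolev ball of order $s$. It is approximated in $L_2$, to accuracy $CJ^{-s/d}$, by a linear space of dimension $J$. Hence there is a space of dimension $J\le C\delta^{-d/s}$ that approximates $\Lambda\mathcal V$ to accuracy $\delta/4$. Let $\Pi$ be the orthogonal projection onto it. Since $|v_i|\ge\delta/2$, we have $\|\Pi y_i\|^2\ge3/4$. Therefore
$$
\tfrac34N\le\operatorname{tr}(\Pi\Sigma)\le\sqrt J\,\|\Sigma\|_{\rm HS}\le\sqrt{5JN},
$$
and so $N\le9J$.

Taking a maximal $\ell$-separated subset shows that $E_{K,j}$ is covered by $C2^{jd/s}$ intervals of length $16K\,2^{-j(\kappa-2)}$. If $a>d/\{s(\kappa-2)\}$, the $a$-th powers of these lengths have a finite sum over all $j$. So $\limsup_jE_{K,j}$ has zero $a$-dimensional Hausdorff measure. The resonant set is the union of these sets over $K\in\mathbb N$. ∎

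## B Proofs for Section 5

**Proof of Lemma 2.** Since $\nabla L(z^\star)=0$,
$$
R(\hat z_n)\le\|\nabla L_n(\hat z_n)\|+\Delta_n\le\|\nabla L_n(z^\star)\|+\Delta_n\le2\Delta_n .
$$
Changing one observation changes $\Delta_n$ by at most $C/n$. The bounded differences inequality and Assumption 2(ii) give
$$
\mathbb P(\Delta_n>Cn^{-1/2}+x)\le e^{-cnx^2}. \tag{9}
$$
Hence $\mathbb E\Delta_n^2\le C/n$, and $\Delta_n\to0$ almost surely. The last claim follows from compactness of $\mathcal Z$ and continuity of $R$. ∎

**Proof of Theorem 3.**

*Step 1: the bias.* Define
$$
\eta(\varepsilon)=\sup\big\{|L(z)-\theta^\star|/R(z):\ z\in\mathcal Z,\ 0<R(z)\le\varepsilon\big\},
$$
with $\sup\emptyset=0$. We claim that $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise there is a sequence with $R(z_k)\to0$ along which the ratio stays bounded away from zero. A subsequence converges to some $z_0\in\mathcal Z_0$. Since $L(z_0)=\theta^\star$, this contradicts flatness of $z_0$. Because $L$ is bounded, it also follows that $\eta$ is bounded.

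Put $B_k=L(\hat z_k)-\theta^\star$. Then $|B_k|\le R(\hat z_k)\,\eta(R(\hat z_k))$, including when $R(\hat z_k)=0$. The Cauchy–Schwarz inequality, Lemma 2 and bounded convergence give $\mathbb E|B_k|=o(k^{-1/2})$. Hence
$$
n^{-1/2}\sum_{k<n}|B_k|\to0\quad\text{in probability}. \tag{10}
$$

*Step 2: the weights.* The function $\psi$ is bounded and Lipschitz on the compact convex set $\mathcal Z$. The uniform law of large numbers gives $\hat\sigma_k^2-\sigma^2(\hat z_k)\to0$ almost surely. The function $\sigma$ is continuous, and it is positive on the compact set $\mathcal Z_0$. By Lemma 2, almost surely,
$$
\sup_i\omega_i<\infty,\qquad\omega_i\,\sigma(\hat z_{i-1})\to1,\qquad\liminf_i\omega_i\ge1/\max_{\mathcal Z_0}\sigma .
$$
The last relation gives the bound on $\hat s_n$.

*Step 3: the limit law.* Let $\xi_i=\omega_i\{\psi(W_i;\hat z_{i-1})-L(\hat z_{i-1})\}$. Then
$$
\frac{\sqrt n(\hat\theta_n-\theta^\star)}{\hat s_n}=\frac1{\sqrt n}\sum_{i=2}^n\xi_i+\frac1{\sqrt n}\sum_{i=2}^n\omega_iB_{i-1}.
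$$
The second sum is $o_p(1)$ by (10) and Step 2.

The $\xi_i$ are square-integrable martingale differences, and their conditional variances tend to one almost surely. Since $|\xi_i|\le C\omega_i$ and $\omega_i$ depends only on earlier observations, the conditional Lindeberg sum is almost surely zero for large $n$. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). So the first sum converges in law to $N(0,1)$.

If $\mathcal Z_0=\{z^\star\}$, then $\hat z_k\to z^\star$ and $\hat s_n\to\sigma(z^\star)$ almost surely. The martingale differences
$$
\xi_i-\{\psi(W_i;z^\star)-\theta^\star\}/\sigma(z^\star)
$$
then have conditional variances tending to zero almost surely. Their sum is therefore $o_p(\sqrt n)$, which gives the linear expansion. ∎

**Proof of Corollary 1.** The first claim combines Theorems 2(a) and 3.

The term $\frac t2|h-h^\star|^2$ is a nonrandom smooth functional. It vanishes, together with its gradient, at every solution of the restriction in $\mathcal H$. So $F_t$ has the same critical set and target value as $F$, and it satisfies Assumptions 1 and 2. It satisfies Assumption 3 with curvature $M+t\langle\cdot,\cdot\rangle_\Lambda$. Now apply Theorem 2(b). ∎

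**Proof of Theorem 4.** Work on the event $z^\star\in\mathcal Z_n$. Let $\mathcal U_n$ be the set of increments $2z-z'-z^\star$ with $z,z'\in\mathcal Z_n$. It contains $\mathcal Z_n-z^\star$. Each $(v,p)\in\mathcal U_n$ satisfies $\|v\|_h\le6\delta_n$ and $\|p\|_q\le6\delta_n'$.

Assumption 4(i) and the asymptotic equicontinuity of Donsker classes give
$$
e_n:=\sup_{u\in\mathcal U_n}|L_n(z^\star+u)-L_n(z^\star)-A(u)|=o_p(n^{-1/2}).
$$
Since $A(-u)=A(u)$, we have $\Gamma_n(z^\star)\le2e_n$. Hence $\Gamma_n(\check z_n)\le2e_n+1/n$.

Let $\check u=\check z_n-z^\star$, and take $z'=z^\star$ in the definition of $\Gamma_n(\check z_n)$. This gives
$$
4|A(\check u)|=|A(2\check u)|\le3e_n+1/n .
$$
Therefore $|L_n(\check z_n)-L_n(z^\star)|\le|A(\check u)|+e_n=o_p(n^{-1/2})$.

Finally, a bounded Donsker class and the class of its squares are Glivenko–Cantelli. Together with mean-square continuity at $z^\star$, this gives consistency of the variance estimator. ∎

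## C Proofs for Section 6

Throughout, $e_k(t)=\sqrt2\cos(k\pi t_1)$ for $k\ge1$. Under the uniform law, these functions are orthonormal and have mean zero.

**Proof of Theorem 5.** (a) Let $\hat z=(\hat h,\hat q)$ minimize $\|\nabla L_n\|$ over $\mathcal G\times\mathcal Q$ to within $1/n$, and set $\bar\theta=F(\hat h)$. As in Lemma 2, $R(\hat z)\le2\Delta_n+1/n$.

With $v=\hat h-h^\star$, we have
$$
\begin{aligned}
F'(h^\star)[v]&=\mathbb E[q^\star Dv]=-L'(\hat z)[(0,q^\star)],\\
F'(\hat h)[v]&=L'(\hat z)[(v,0)]+\mathbb E[\hat qDv]=L'(\hat z)[(v,-\hat q)].
\end{aligned}
$$
Both quantities are at most $CR(\hat z)$ in absolute value. So $|\bar\theta-F(h^\star)|\le\Omega(CR(\hat z))$. By the proof of Lemma 1, inequality (9) holds uniformly over the model, and the claim follows.

(b) Let $\varepsilon=c/\sqrt n$. Choose a pair $h_1,h_2$ that is admissible in the definition of $\Omega(\varepsilon)$ and has $|F(h_2)-F(h_1)|\ge\frac23\Omega(\varepsilon)$. Write $g_k=g_{h_k}$ and $v=h_2-h_1$.

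Let $(S,T)$ be uniform, and let $D\in\{-1,1\}$ satisfy
$$
\mathbb E[D\mid S,T]=\eta\{e_1(T)g_1(S)+e_2(T)g_2(S)\}.
$$
Choose $\eta>0$, depending only on $F$ and $\mathcal H$, so small that this expression lies in $[-1,1]$ and $\|Ph\|_\infty\le1/2$ on $\mathcal H$.

Under $\mathbb P_k$, let $Y\in\{-1,1\}$ be independent of $(D,S)$ given $T$, with conditional mean $Ph_k(T)$. Then $h_k$ solves the restriction. The function $q_k=e_k/\eta$ lies in $\mathcal Q$ and satisfies $\mathbb E[q_kDv']=\int g_kv'$ for all $v'$. So $(\mathbb P_k,h_k)\in\mathcal M(\mathcal G)$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$
\operatorname{KL}(\mathbb P_1^n,\mathbb P_2^n)\le\tfrac43n\,\mathbb E[(Pv)^2]=\tfrac43n\eta^2\sum_{k=1}^2\Big(\int g_kv\Big)^2\le\tfrac83\eta^2c^2 .
$$
For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator then misses by at least half the gap between the targets with probability at least $1/4$. ∎

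**Proof of Corollary 2.** (a) For convex or concave $F$, the difference $F(h_2)-F(h_1)$ lies between the two endpoint derivatives. For quadratic $F$, it equals their average.

(b) The trapezoid rule gives $\Omega(\varepsilon)\le\varepsilon+C\delta^3$. The constant functions $h_1=0$ and $h_2=c\varepsilon$ give $\Omega(\varepsilon)\ge c'\varepsilon$ for $\varepsilon\le\delta$.

It remains to show that $\Omega(0)\ge c\delta^3$. Choose a smooth $v$ with $\int v=0$ and $\int v^3>0$. Choose a smooth nonzero $w$ supported where $v<0$. The cubic polynomial
$$
f(\lambda)=\int(w+\lambda v)^3
$$
has a positive leading coefficient and $f'(0)=3\int w^2v<0$. So it has two nondegenerate critical points $\lambda_1<0<\lambda_2$, and $f(\lambda_1)\ne f(\lambda_2)$. After scaling $v$ and $w$ by a common constant, we have $\delta(w+\lambda v)\in\mathcal G$ for all $\lambda\in[\lambda_1-1,\lambda_2+1]$ and $\delta\le1$.

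Since $\int v=0$ and $\phi''(0)=0$, Taylor's theorem shows that
$$
f_\delta(\lambda)=\frac{6}{\phi'''(0)\,\delta^3}\Big\{F\big(\delta(w+\lambda v)\big)-\phi(0)-\delta\phi'(0)\int w\Big\}
$$
converges to $f$ in $C^1$ on this interval as $\delta\to0$. So $f_\delta$ has critical points converging to $\lambda_1$ and $\lambda_2$. The corresponding two functions are admissible for $\Omega(0)$, and their values of $F$ differ by at least $c\delta^3$. The rate now follows from Theorem 5.

For the submodel $D\equiv1$, modify the proof of Theorem 5(b). With $\bar g_k=\int g_k$ and $\eta$ small, give $(S,T)$ the density
$$
1+\eta\sum_{k=1}^2e_k(t)\{g_k(x)-\bar g_k\},
$$
and take $q_k=\bar g_k+e_k/\eta$. Again $\mathbb E[q_k(T)v'(S)]=\int g_kv'$, and $\|Ph_k\|_\infty\le\delta\le1/2$. Both pairs used above satisfy $|\int(h_2-h_1)|\le C\varepsilon$. So $\|P(h_2-h_1)\|_2\le C\varepsilon$, and the same testing bound applies. ∎

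**Proof of Proposition 1.** Here $g_h=1+bh-h^2$.

*Step 1: the alternatives.* Fix interior points $x^+,x^-$ with $b(x^+)>0>b(x^-)$. Choose pairwise disjoint open balls $U_j^\pm\subset\{\pm b>0\}$ that converge to $x^\pm$ as $j\to\infty$. For each $j$, choose smooth functions $w^\pm$ supported in $U_j^\pm$, with $\int w^\pm=0$ and $\int(w^\pm)^3>0$.

For small $\alpha>0$, consider the equation
$$
\int b(w^+)^2+\lambda^2\int b(w^-)^2=\alpha\Big\{\int(w^+)^3+\lambda^3\int(w^-)^3\Big\}.
$$
The left side changes sign at a positive value of $\lambda$. So the equation has a positive root near that value. Set $h_j=\alpha(w^++\lambda w^-)$. Then
$$
\int h_j=0,\qquad\int(bh_j-h_j^2)h_j=0,\qquad F(h_j)=\tfrac16\int h_j^3>0. \tag{11}
$$

Let $\gamma_j=\|bh_j-h_j^2\|_\infty>0$. Take $\alpha$ so small that $h_j\in j^{-1}\mathcal H$, that $\|h_j\|_\infty\le1$, and that $2^j\gamma_je_{2j}$ has Sobolev norm of order $s'$ at most $1/j$. Choose $n_j\ge j$ with $\max(a_{n_j},n_j^{-1/2})\le F(h_j)/j$, and put $\tau_j=1/(j\sqrt{n_j})$.

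*Step 2: the operator.* Let $\chi_1,\chi_2,\dots$ be the indicators of the closed dyadic cubes that contain neither $x^+$ nor $x^-$. Their span is dense in $L_2$, and each cube meets the supports of only finitely many $h_j$. Put
$$
\varepsilon_i=2^{-i}\min\big(\{1\}\cup\{\tau_j:\chi_ih_j\not\equiv0\}\big)>0 .
$$
Let $(S,T)$ be uniform, and let $D\in\{-1,1\}$ satisfy
$$
\mathbb E[D\mid S,T]=\frac14\Big\{1+\sum_{j\ge1}2^{-j}e_{2j}(T)\frac{(bh_j-h_j^2)(S)}{\gamma_j}+\sum_{i\ge1}\varepsilon_ie_{2i+1}(T)\chi_i(S)\Big\}.
$$
The right side is smaller than one in absolute value.

If $Pv=0$, then $\int\chi_iv=0$ for all $i$, so $P$ is injective. By (11) and the disjointness of the supports, only the last sum contributes to $Ph_j$. Hence $\|Ph_j\|_\infty\le\tau_j/2$.

*Step 3: the laws.* Set $h_0=0$. Under $\mathbb P_j$, let $Y\in\{-1,1\}$ be independent of $(D,S)$ given $T$, with conditional mean $Ph_j(T)$. The functions
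$$
q_0=4,\qquad q_j=4(1+2^j\gamma_je_{2j})
$$
lie in $\mathcal Q$ and satisfy $\mathbb E[q_jDv]=\int g_{h_j}v$ for all $v$. So $(\mathbb P_j,h_j)\in\mathcal M(\mathcal H)$. Moreover,
$$
\operatorname{KL}\big(\mathbb P_j^{\,n_j},\mathbb P_0^{\,n_j}\big)\le n_j\tau_j^2=j^{-2},\qquad F(h_j)-F(h_0)\ge j\,a_{n_j}.
$$
These give the two limits in the statement.

Finally, consider $z_j=(h_j,q_j)$ under $\mathbb P_0$. We have $z_j\to z_0=(0,4)$ and $R(z_j)\le C\tau_j$. On the other hand,
$$
L(z_j)-L(z_0)\ge F(h_j)-C\tau_j\ge(j^2-C)\tau_j .
$$
So $z_0$ is not flat. ∎
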